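# From Unique Solutions to Tight Exponents for Robust Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center that receives linear measurements from $k$ sensors, some of them faulty, can identify the signal once a simple rank condition holds. This paper studies how much computation recovery then requires. Let $\beta$ be the fraction of reliable sensors and $\gamma$ the ratio of unknowns to measurements. On matrices in general position, random sampling (RANSAC) takes about $2^{Ek}$ trials, where $E=h(\gamma)-\beta h(\gamma/\beta)$ and $h$ is the binary entropy. It is proved that, for all $0<\gamma<\beta<1$, the best exponent of any algorithm is exactly $\sigma E$. The single constant $\sigma\in[0,1]$ is the exponent of finding a Boolean root of a determinant, and the identity needs no complexity hypothesis. Beating the RANSAC exponent at one pair $(\beta,\gamma)$ would therefore beat it at every pair, and would decide satisfiability of arbitrary $N$-variable Boolean formulas in time $(2-\epsilon)^N$. Barring this, the optimal running time under the uniqueness condition of Kekatos and Giannakis has base $5/4$.

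## I. Introduction

Networks of inexpensive sensors rely on redundancy to survive failures. Redundancy can make the signal unique without making it easy to find. The gap between the two is examined here under three conditions:

- (c1) each of $k$ sensors reports $m$ linear measurements of a vector in $\mathbb R^n$, with $m<n$;
- (c2) the sensing matrices are in general position, so that any $n/m$ sensors determine the vector; and
- (c3) an unknown set of at least $\beta k$ sensors is reliable, while the other reports are arbitrary.

Kekatos and Giannakis [1] posed robust sensing (RS) as maximizing the number of satisfied subsystems, and derived its NP-hardness from [2]. With $\gamma=n/(km)$, their rank condition guarantees uniqueness under (c2) when $\beta\ge(1+\gamma)/2$. Their convex relaxation succeeds for Gaussian matrices and large $m$ when $\beta>(1+\sqrt\gamma)/2$. Their exact solver for general matrices enumerates sets of sensors. These results leave open how far enumeration can be improved when uniqueness is guaranteed but the matrices are not random.

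The first contribution is the optimal exponent at every $(\beta,\gamma)$, up to one universal factor (Section II). The benchmark is RANSAC [3], known in coding theory as information set decoding [4]. Hardness results for robust fitting with scalar measurements appear in [5], [6]. Hardness of decoding finite-field codes is treated in [7] beyond half the minimum distance, and in the recent work [8] within it. The contribution here is the precise exponent, rather than NP-hardness. The closest tight bound is that of Esmer et al. [9], who proved a sampling form of exhaustive search optimal for approximate subset minimization. Their bound concerns algorithms restricted to a membership oracle. The present one concerns algorithms that read the matrices, and it holds when the solution is unique.

The second contribution shows that any speedup for finding Boolean roots of determinants carries over to RANSAC (Section III). It uses blockwise sampling, as in [10].

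The third and main contribution is a reduction in the opposite direction that asymptotically wastes no sensors (Section IV). An assignment is encoded as a fault pattern by a layered variant of superimposed codes [11]. Polynomial constraints are then linearized in the manner of [12]. The combination of linearization with kernels of random integer matrices follows [13], and uniqueness uses the isolation lemma [14]. The layering is what attains the exponent $E$ while excluding spurious solutions. Consequences are drawn in Section V.

*Notation:* Logarithms are binary, and $\mathcal I=\{1,\dots,k\}$. For $\mathcal J\subset\mathcal I$, the matrix $A_{\mathcal J}$ stacks the $A_i$ with $i\in\mathcal J$. Inputs are rational, and "poly" denotes a polynomial in their bit length. Algorithms are randomized with bounded error. The Schwartz–Zippel lemma [15] is used repeatedly: a nonzero polynomial of degree $D$ vanishes with probability at most $D/K$ when its variables are independent and uniform in $\{1,\dots,K\}$.

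## II. Preliminaries and Problem Statement

Sensor $i$ supplies $A_i\in\mathbb Q^{m\times n}$ and $b_i\in\mathbb Q^m$. A set of sensors is *consistent* if its subsystems $A_ix=b_i$ have a common solution. When $n=dm$, the instance is in *general position* if $A_{\mathcal J}$ is nonsingular whenever $|\mathcal J|=d$. Fix rationals $0<\gamma<\beta<1$.

**Problem Statement 1** (RS$(\beta,\gamma)$). *An instance in general position is given, with $d=\lfloor\gamma k\rfloor$, for which some $x$ satisfies at least $\beta k$ subsystems. Find such an $x$.*

Let $c^\star(\beta,\gamma)$ be the infimum of all $c$ for which this problem is solvable in time $2^{ck}\,\mathrm{poly}$. It will be compared with the following problem, which has no promise and no parameters.

**Problem Statement 2** (Determinant satisfiability, DS). *Given $q\times q$ matrices $M_0,\dots,M_N$, decide whether $M(a):=M_0+\sum_i a_iM_i$ is singular for some $a\in\{0,1\}^N$.*

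Let $\sigma$ be the infimum of all $c$ for which DS is solvable in time $2^{cN}\,\mathrm{poly}$. Enumeration gives $\sigma\le1$.

**Proposition 1.** *For every $c>\sigma$, satisfiability of Boolean formulas in $N$ variables, of any size and depth, is decidable in time $2^{cN}\,\mathrm{poly}$.*

*Proof:* Write the formula with conjunctions and negations, and replace these by products and by $x\mapsto1-x$. This gives an arithmetic formula $\varphi$ that agrees with it on $\{0,1\}^N$. Every arithmetic formula can be converted in polynomial time into the determinant of a matrix whose entries are variables or constants [16]. Apply this to $1-\varphi$. ∎

No algorithm of this kind with $c<1$ appears to be known. Bounded-width satisfiability and the exponential time hypothesis are deliberately not used; see [17] on the status of the latter.

Define

$$
E(\beta,\gamma):=h(\gamma)-\beta\,h(\gamma/\beta)=\int_0^{1-\beta}\log\frac{1-\tau}{1-\gamma-\tau}\,d\tau . \tag{1}
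$$

**Theorem 1.** *For all rationals $0<\gamma<\beta<1$,*

$$
\boxed{\,c^\star(\beta,\gamma)=\sigma\,E(\beta,\gamma).\,}
$$

*The exponent is unchanged if the output only has to satisfy $d+1$ subsystems.*

Any $d$ subsystems can be satisfied by inverting a matrix. Thus, satisfying a single additional subsystem already incurs the full exponent.

## III. RS Solvers

### A. Random Sampling

Suppose that $s$ sensors are consistent. RANSAC draws $d$ sensors, solves their equations, and counts the subsystems that the solution satisfies. Its expected number of trials is at most

$$
T(k,s,d):=\frac{\binom kd}{\binom sd}=\frac{\binom{k}{k-s}}{\binom{k-d}{k-s}}. \tag{2}
$$

For $s=\lceil\beta k\rceil$ and $d=\lfloor\gamma k\rfloor$, this equals $2^{kE(\beta,\gamma)+O(\log k)}$.

### B. A Solver Based on Determinants

**Proposition 2.** *Let $1\le d\le s\le k$. Suppose that $A_{\mathcal J}$ has full column rank whenever $|\mathcal J|=d$, and that some $s$ sensors are consistent. For every $c>\sigma$, a vector satisfying $s$ subsystems can be found in time $T(k,s,d)^c\,2^{o(k)}\,\mathrm{poly}$.*

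*Proof:* Fix a consistent set $\mathcal S$ of size $s$. Split $\mathcal I$ into $\lceil k/B\rceil$ groups of sizes $B_j\le B:=\lceil\log k\rceil$. For integers $0\le d_j\le s_j\le B_j$, put $\pi_j=\binom{s_j}{d_j}/\binom{B_j}{d_j}$. Enumerate the $2^{o(k)}$ profiles $(s_j,d_j)_j$ with

$$
\sum_j d_j=d,\qquad \prod_j\pi_j\ge 1/T(k,s,d).
$$

In one of them, each $s_j$ is the number of members of $\mathcal S$ in group $j$. Indeed, $1/T$ is the probability that a random $d$-set lies in $\mathcal S$, and $\prod_j\pi_j$ is this probability conditioned on the counts $(d_j)$.

For each profile, tabulate $2^{N_j}$ random $d_j$-subsets of group $j$, where $N_j=\lceil\log(B/\pi_j)\rceil$. Each table has $O(k\log k)$ entries, and

$$
N:=\sum_jN_j\le\log T+o(k).
$$

A string $a\in\{0,1\}^N$ picks one entry from each table, and hence a $d$-set $\mathcal J(a)$. For the correct profile, some $\mathcal J(a)$ lies in $\mathcal S$, except with probability $\lceil k/B\rceil e^{-B}=o(1)$.

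Put $Y_i=[A_i\ b_i]^T[A_i\ b_i]$. Let $X(a)$ be block diagonal, of order $q=k(n+1)$, with blocks $Y_i+\sum_{j\in\mathcal J(a)}Y_j$ for $i\in\mathcal I$. By the rank assumption, block $i$ has nullity one if $\mathcal J(a)\cup\{i\}$ is consistent, and nullity zero otherwise. Hence $\mathcal J(a)$ determines a vector satisfying at least $s$ subsystems exactly when $\operatorname{rank}X(a)\le q-s$.

Draw a $(q-s+1)\times q$ matrix $W$ with entries uniform in $\{1,\dots,2^{N+3}q\}$. By Schwartz–Zippel and a union bound over $a$, with probability at least $3/4$ this rank condition is equivalent to $\det(WX(a)W^T)=0$ for all $a$.

Membership of a sensor in $\mathcal J(a)$ depends on only $N_j$ bits. The entries of $WX(a)W^T$ are therefore polynomials in $a$ with polynomially many monomials. They can be made affine by Higman's linearization [18]. An entry $f+f'f''$ is replaced by $f$, and a new column and row are added with entries $f'$ and $-f''$ and corner $1$. This preserves the determinant, and polynomially many steps suffice.

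The result is a DS instance with $N$ variables. A root is found by fixing the bits one at a time, using a decision algorithm whose error has been reduced by repetition. The resulting vector is checked directly. ∎

## IV. Hardness in General Position

The converse must store one Boolean variable for every $1/E$ sensors.

**Theorem 2.** *Fix rationals $0<\gamma<\beta<1$ and $0<E'<E(\beta,\gamma)$. A randomized polynomial-time algorithm maps a DS instance with $N$ variables, $N$ sufficiently large, to a list of RS instances. Each has $k=\lceil N/E'\rceil$ sensors and $n=dm$ unknowns, where $d=\lfloor\gamma k\rfloor$. With probability at least $2/3$:*

1. *if $\det M$ has a Boolean root, some instance in the list is in general position and has at least $\beta k$ consistent sensors;*
2. *otherwise, no instance in the list has $d+1$ consistent sensors.*

### A. Encoding an Assignment as a Fault Pattern

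Choose an integer $L$, put $\theta=(1-\beta)/L$, and choose rationals $\delta>0$ and $\alpha_l>\kappa_l>0$ for $l=1,\dots,L$, such that

$$
\alpha_l+2\delta\le-\log\bigl(1-\gamma-(l-1)\theta\bigr),\qquad
\kappa_l-\delta\ge-\log(1-l\theta),\qquad
\theta\sum_l(\alpha_l-\kappa_l)>E'. \tag{3}
$$

This is possible for large $L$. The differences of the two logarithmic bounds are positive when $\theta<\gamma$, and $\theta$ times their sum tends to the integral (1). Set

$$
C=\lceil4/(\delta\theta)\rceil,\qquad
g=\lceil(6C+3)/\delta\rceil\,\lceil\log k\rceil,\qquad
w=\lfloor\theta k/g\rfloor,\qquad z=Cw .
$$

Create $L$ *layers*, each with $w$ *slots*. A slot in layer $l$ holds a *label* of $\lfloor(\alpha_l-\kappa_l)g\rfloor$ bits. Since $wg=\theta k-o(k)$ and $w=o(k)$, the slots hold at least $E'k\ge N$ bits in total.

For each slot in layer $l$ and each possible label, create $2^{\lceil\kappa_lg\rceil}$ *items*. Give each item $j$ an independent uniformly random set $\Gamma_j$ of $g$ sensors. Let $\mathcal U_l$ be the items of layer $l$, and $\mathcal U$ their union. Then

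$$
|\mathcal U_l|\le2w\,2^{\alpha_lg}=k^{O(1)} .
$$

Fix an integer constant $c_0$ with $k^{c_0}\ge4(|\mathcal U|+1)$ for all large $k$.

For each layer, draw a $2z\times|\mathcal U_l|$ matrix $H_l$ with $\mathrm{Bin}(k^2,1/2)$ entries. Also draw a target $t_l\in\mathbb Z^{2z}$ with $\mathrm{Bin}(wk^2,1/2)$ entries. All draws are independent.

A selection $e=(e^{(1)},\dots,e^{(L)})\in\{0,1\}^{\mathcal U}$ is *admissible* if:

- it contains exactly one item from each slot;
- the sets $\Gamma_j$ of its items are pairwise disjoint; and
- $H_le^{(l)}=t_l$ for every $l$.

The union of its sets, of size $Lwg\le(1-\beta)k$, will contain the faulty sensors. Its first $N$ label bits form an assignment $a(e)$. Each of these bits is a sum of coordinates of $e$, so $a(\cdot)$ is a linear map.

**Lemma 1.** *Fix $a^\star\in\{0,1\}^N$. With probability $1-o(1)$:*

- *(a) for each $l$, every set of $k-d-(l-1)wg$ sensors contains $\Gamma_j$ for at most $z$ items $j\in\mathcal U_l$;*
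- *(b) every matrix formed by at most $z$ columns of some $H_l$ has nullity at most $c_0$;*
- *(c) some admissible selection $e$ has $a(e)=a^\star$.*

*Proof:* See the Appendix. ∎

Disjointness leaves less room for each successive layer. Property (a) exploits this, and it is the source of the integral in (1).

### B. Linearization

Fix integer weights $\omega_j$ and an integer $\Omega$, to be chosen later. A *witness* is an admissible $e$ with $\sum_j\omega_je_j=\Omega$ and $\det M(a(e))=0$.

Introduce variables $\xi_j$, $j\in\mathcal U$, and $v=(v_1,\dots,v_q)^T$. Put $D=c_0+2$. Let $\mathcal P$ be the space of real polynomials that are linear forms in $v$ and have degree at most $D$ in each layer separately. Its dimension is

$$
m\le q(|\mathcal U|+1)^{DL}=q\,k^{O(1)} .
$$

The unknown vector is a linear functional $y$ on $\mathcal P$, represented by its values on monomials.

Every sensor receives the following *generators*:

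- $\xi_j^2-\xi_j$ for each item, and $\sum_{j\in\text{slot}}\xi_j-1$ for each slot;
- $\xi_j\xi_{j'}$ for distinct items with $\Gamma_j\cap\Gamma_{j'}\ne\emptyset$;
- the entries of $H_l\xi^{(l)}-t_l$ for each $l$;
- $\sum_j\omega_j\xi_j-\Omega$, and the entries of $M(a(\xi))v$.

Sensor $i$ also receives the generators $\xi_j$ with $i\in\Gamma_j$. Its linear equations are

$$
y(f\mu)=0\quad\text{for each of its generators $f$ and each monomial $\mu$ with }f\mu\in\mathcal P. \tag{4}
$$

Let $\mathrm{ev}_{e,v}$ denote evaluation at $(e,v)$. If $e$ is a witness and $M(a(e))v=0$, then $\mathrm{ev}_{e,v}$ satisfies (4) for every sensor outside the sets of $e$. There are at least $\beta k$ such sensors. The next lemma shows that linearization creates no other kind of solution.

**Lemma 2.** *Assume (a) and (b). If $y$ satisfies (4) for a set $\mathcal J$ of $d$ sensors, then*

$$
y=\sum_{e\text{ a witness}}\mathrm{ev}_{e,v_e},\qquad M(a(e))v_e=0 .
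$$

*Proof:* Throughout, "generator" means a generator of some sensor in $\mathcal J$. It is shown by induction on $l=0,\dots,L$ that

$$
y(P)=\sum_e y_e\bigl(P(e,\cdot)\bigr)\qquad(P\in\mathcal P). \tag{5}
$$

Here $e$ ranges over points of the first $l$ layers that annul all generators involving only those layers. Each $y_e$ is a functional in the remaining variables such that

$$
y_e\bigl(f(e,\cdot)\,\mu\bigr)=0 \tag{6}
$$

for every generator $f$ and every monomial $\mu$ in the remaining variables with $f\mu\in\mathcal P$. The case $l=0$ is the hypothesis.

Take a term $y_e$ obtained after $l-1$ layers. The point $e$ selects $(l-1)w$ disjoint sets that avoid $\mathcal J$. Let $\mathcal Z$ consist of the sensors lying neither in these sets nor in $\mathcal J$, so $|\mathcal Z|=k-d-(l-1)wg$.

Suppose $j\in\mathcal U_l$ and $\Gamma_j\not\subset\mathcal Z$. Then $\xi_j$ is a generator, or it is the specialization at $e$ of a generator $\xi_{j'}\xi_j$. By (a), this covers all but at most $z$ items of the layer. Call these $\xi_j$, together with the entries of $H_l\xi^{(l)}-t_l$, the *affine relations*.

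By (b), the linear parts of the affine relations have a common kernel of dimension at most $c_0$. Hence there is a set $\mathcal F\subset\mathcal U_l$, with $|\mathcal F|\le c_0$, whose coordinates span all linear forms modulo these linear parts. Consequently there is an affine map $\lambda:\mathbb R^{\mathcal F}\to\mathbb R^{\mathcal U_l}$, equal to the identity on the coordinates in $\mathcal F$, such that each $\xi_j-\lambda_j(\xi_{\mathcal F})$ is a linear combination of affine relations. This holds whether or not the relations have a common zero.

For $u\in\{0,1\}^{\mathcal F}$, let $\Delta_u(\xi_{\mathcal F})$ be the multilinear indicator of $u$. Let $p$ have degree at most $D$ in $\xi^{(l)}$. Then:

- $p-p(\lambda(\xi_{\mathcal F}))$ is a sum of affine relations times polynomials of degree at most $D-1$, as is seen by substituting one factor at a time;
- $p(\lambda(\xi_{\mathcal F}))-\sum_up(\lambda(u))\Delta_u$ is a sum of generators $\xi_j^2-\xi_j$ times polynomials of degree at most $D-2$.

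By (6), $y_e$ annihilates both differences after multiplication by any monomial of $\mathcal P$ in the later layers and $v$. Define $y_{e,u}(P'):=y_e(\Delta_uP')$ for polynomials $P'$ in those variables. By linearity,

$$
y_e(P)=\sum_u y_{e,u}\bigl(P(\lambda(u),\cdot)\bigr). \tag{7}
$$

Now let $f$ be a generator, and $\mu$ a monomial in the later layers and $v$ with $f\mu\in\mathcal P$. In layer $l$, the product $f\Delta_u$ has degree at most $2+c_0=D$. Thus (6) and (7) give

$$
0=y_e\bigl(f(e,\cdot)\Delta_u\mu\bigr)=y_{e,u}\bigl(f(e,\lambda(u),\cdot)\,\mu\bigr),
$$

which is (6) for the extended point. If $f$ involves only the first $l$ layers, then $f(e,\lambda(u))$ is a constant, and it must vanish unless $y_{e,u}=0$. Discarding the zero terms completes the induction.

After $L$ layers, $y_e$ is evaluation at a vector $v_e$, and (6) gives $M(a(e))v_e=0$. Whenever $v_e\ne0$, the selection $e$ is a witness. ∎

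### C. Passing to General Position

Each sensor so far has far too many equations. They can be compressed without changing the number of sensors.

**Lemma 3.** *Let $2\le d<k$. Let $(\hat A_i,\hat b_i)$, $i\in\mathcal I$, be subsystems in $m$ unknowns, any $d$ of which have full column rank. Draw matrices $R_i$ with $m$ rows and entries uniform in $\{1,\dots,K\}$, and put*

$$
A_i=[\,R_i\hat A_i\quad I_m\quad iI_m\quad\cdots\quad i^{d-2}I_m\,],\qquad b_i=R_i\hat b_i .
$$

*Consistent sets remain consistent. With probability at least $1-2^k(m+1)/K$, both of the following hold:*

- *the new instance is in general position;*
- *if no $d$ old subsystems are consistent, then no $d+1$ new ones are.*

*Proof:* An old solution becomes a new one by appending zeros.

For $|\mathcal J|=d$, the Vandermonde matrix $(i^p)_{i\in\mathcal J,\,0\le p\le d-2}$ has full column rank. It has a left null vector $c^{\mathcal J}$ with no zero entry. Put $\tilde A_i=[\hat A_i\ \hat b_i]$ and

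$$
\Phi_{\mathcal J}:=\sum_{i\in\mathcal J}c_i^{\mathcal J}R_i\tilde A_i .
$$

Suppose the first $m$ columns of $\Phi_{\mathcal J}$ are independent. Combining the equations $A_{\mathcal J}x=0$ with the coefficients $c_i^{\mathcal J}$ forces the first $m$ entries of $x$ to vanish, and the Vandermonde part then forces the rest to vanish. Since $\hat A_{\mathcal J}$ has a left inverse, these $m$ columns equal $I_m$ for some choice of the $R_i$. Their determinant is therefore a nonzero polynomial of degree $m$.

Next, assume that no $d$ old subsystems are consistent, so any $d$ of the $\tilde A_i$ together have rank $m+1$. Let $|\mathcal J|=d+1$. Pick $i_0\in\mathcal J$ and a vector $\zeta$ with $\tilde A_{i_0}\zeta\ne0$, and pick another $i_1\in\mathcal J$. Write $\Phi_0=\Phi_{\mathcal J\setminus\{i_0\}}$ and $\Phi_1=\Phi_{\mathcal J\setminus\{i_1\}}$.

The $R_i$ with $i\ne i_0$ can make $\Phi_0$ any $m\times(m+1)$ matrix. Choose them so that its kernel is spanned by $\zeta$. Then choose $R_{i_0}$ so that $\Phi_1\zeta\ne0$. The stack of $\Phi_0$ and $\Phi_1$ now has full column rank, so one of its maximal minors is a nonzero polynomial of degree $m+1$.

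A solution of the new subsystems in $\mathcal J$, with first block $y$, would place $(y,-1)$ in the kernel of this stack. Hence $\mathcal J$ is inconsistent whenever that minor is nonzero. Schwartz–Zippel and a union bound over at most $2^k$ sets finish the proof. ∎

### D. Proofs of the Theorems

*Proof of Theorem 2:* Draw the objects of Section IV-A, and draw independent weights $\omega_j$ uniform in $\{1,\dots,10|\mathcal U|\}$. The list has one instance for each pair

$$
(\Omega,\nu)\in\{1,\dots,10|\mathcal U|^2\}\times\{1,\dots,q\}.
$$

For this pair, draw a $\nu\times q$ matrix $Q$ with entries uniform in $\{1,\dots,10q\}$. Give each sensor its equations (4) and the common equations

$$
Q\,\bigl(y(v_1),\dots,y(v_q)\bigr)^T=(1,\dots,1)^T. \tag{8}
$$

Then apply the transformation of Lemma 3 with $K=100|\mathcal U|^2q\,2^k(m+1)$. With probability at least $9/10$, its conclusions hold for every instance that meets its hypothesis. All dimensions and bit lengths are polynomial.

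Suppose first that $\det M$ has no Boolean root. There are no witnesses, so by Lemma 2 the equations (4) of any $d$ sensors force $y=0$. These sensors have full column rank, and they are inconsistent because of (8). Lemma 3 gives the second claim.

Suppose next that $\det M(a^\star)=0$. By Lemma 1(c), the family of admissible $e$ with $\det M(a(e))=0$ is nonempty. The isolation lemma [14] states that a nonempty family of subsets of $\mathcal U$, under independent weights uniform in $\{1,\dots,K'\}$, has a unique lightest member with probability at least $1-|\mathcal U|/K'$. Hence, with probability at least $9/10$, some $\Omega$ has exactly one witness $e$.

Take $\nu$ equal to the nullity of $M(a(e))$. By Schwartz–Zippel, $Q$ maps the kernel of $M(a(e))$ bijectively onto $\mathbb R^\nu$ with probability at least $9/10$. Some $v$ in this kernel then has $Qv=(1,\dots,1)^T$, and $\mathrm{ev}_{e,v}$ satisfies at least $\beta k$ subsystems.

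By Lemma 2, a solution of the homogeneous equations of any $d$ sensors has the form $\mathrm{ev}_{e,v'}$, with $v'$ in that kernel and $Qv'=0$. It is therefore zero, so any $d$ sensors have full column rank. Lemma 3 gives the first claim. In either case, the total failure probability is at most $3/10+o(1)$. ∎

*Proof of Theorem 1:* Proposition 2 and (2) give $c^\star\le\sigma E$. The same bound holds for the weaker task, since $\beta k>d$.

Conversely, suppose that an algorithm satisfies $d+1$ subsystems of every RS$(\beta,\gamma)$ instance in time $2^{ck}\,\mathrm{poly}$. Run it several times, with this time limit, on each instance from Theorem 2. Accept if some output satisfies $d+1$ subsystems. This decides DS with bounded error in time $2^{cN/E'}\,\mathrm{poly}$. Hence $c\ge\sigma E'$, and $E'$ can be taken arbitrarily close to $E$. ∎

## V. Uniqueness and Robustness to Noise

Let $s>k/2$ be the largest number of consistent sensors. The uniqueness condition of [1, Lemma 1] requires any $2s-k$ sensors to have full column rank.

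**Corollary 1.** *Over all instances that meet this condition, the optimal exponent for finding the RS solution is $\sigma\log(5/4)$.*

*Proof:* Put $t=k-s$. By (2),

$$
T(k,s,2s-k)=\frac{\binom kt}{\binom{2t}t}\le(2t+1)\binom kt4^{-t}\le(k+1)(5/4)^k .
$$

Run the algorithm of Proposition 2 for every $s>k/2$ and keep the best output. Conversely, all instances of RS$(4/5,3/5)$ meet the condition, and $E(4/5,3/5)=\log(5/4)$. ∎

The same base arises for factor-two approximation in the oracle model of [9].

**Remark 1** (The RANSAC formula). As $\gamma\to0$, the ratio $E(\beta,\gamma)/\gamma$ tends to $\log(1/\beta)$. If $\sigma=1$, the base in the classical trial count $(1/\beta)^{n/m}$ therefore cannot be lowered by any algorithm that works for all $k$.

**Remark 2** (Noise). The noisy formulation in [1] minimizes $\|b_{\mathcal S}-A_{\mathcal S}x\|_2^2$ over $x$ and over sets $\mathcal S$ of size $s$. For $s=\lceil\beta k\rceil$, its optimum on RS$(\beta,\gamma)$ instances is zero. Approximating it within any finite factor thus requires exponent at least $\sigma E$, even if the algorithm may discard all but $d+1$ sensors.

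**Remark 3** (Scope). The hard instances have $m=q\,k^{O(1)}$ measurements per sensor, with a degree that depends on $\beta$, $\gamma$ and $E'$. Nothing is claimed for bounded $m$ or for random matrices. The value of $\sigma$ is not determined here, so optimality of RANSAC itself is conditional on $\sigma=1$.

## VI. Conclusions

For vector sensors in general position, the worst-case exponent of robust sensing is a fixed multiple of the RANSAC exponent throughout $0<\gamma<\beta<1$. The enumeration in [1] can be reduced to that of random sampling. Any further gain in the exponent, even with very few faults and ample redundancy, is equivalent to beating exhaustive search for Boolean roots of determinants. Whether the same holds for a bounded number of measurements per sensor remains open.

## Appendix

*Proof of Lemma 1:*

**(a)** Fix $l$ and a set of the stated size. By (3), the number of items of layer $l$ whose sets lie in it is binomial with mean at most

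$$
2w\,2^{\alpha_lg}\bigl(1-\gamma-(l-1)\theta+o(1)\bigr)^g\le w\,2^{-2\delta g+o(g)} .
$$

A binomial variable with mean $\bar\mu$ reaches $z$ with probability at most $(3\bar\mu/z)^z$. For large $k$, this is at most $2^{-\delta gz}\le2^{-\delta C\theta k/2}\le2^{-2k}$. A union bound over at most $L2^k$ choices proves (a).

**(b)** An entry of $H_l$ takes any given value with probability at most $1/k$. On a subspace of $\mathbb R^{2z}$ of dimension at most $z$, some $z$ coordinates determine the others. A fresh column therefore lies in that subspace with probability at most $k^{-z}$.

If at most $z$ columns have nullity exceeding $c_0$, then at least $c_0$ of them lie in the span of their predecessors. A union bound over the layer, the columns and these positions gives failure probability at most

$$
L(|\mathcal U|+1)^z\,2^z\,k^{-c_0z}\le L2^{-z}=o(1).
$$

**(c)** Fix a slot in layer $l$, a label, and a set of at most $(lw-1)g$ sensors. Each corresponding item avoids this set with probability at least $(1-l\theta)^g$. By (3), the expected number of avoiding items is at least $2^{\delta g}\ge k^{6C+3}$. By the Chernoff bound, fewer than $k^{6C+2}$ avoid it with probability at most $\exp(-k^{6C+3}/8)$. With probability $1-o(1)$, there are thus at least $k^{6C+2}$ avoiding items for every choice of slot, label and set. Fix sets $\Gamma_j$ with this property.

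Extend $a^\star$ by zeros to label all slots. Generate a random selection $e$ by visiting the slots layer by layer. At each slot, choose uniformly among the correctly labeled items that avoid all sets chosen earlier. No item has conditional probability above $k^{-6C-2}$. It remains to show that some possible outcome meets all the targets.

Let $\pi$ be the probability mass function of $t_l$. It is also that of $H_le^{(l)}$ for each fixed $e$. Define

$$
\Lambda:=\mathbb E_e\prod_{l=1}^L\frac{\mathbf 1\{H_le^{(l)}=t_l\}}{\pi(t_l)} .
$$

Averaging over the matrices and targets gives $\mathbb E\Lambda=1$.

For the second moment, let $e$ and $e'$ be independent outcomes, sharing $i_l$ items in layer $l$. Consider a layer with $i$ shared items, and put $r=ik^2$ and $r'=(w-i)k^2$. In one row, the two sums have a common $\mathrm{Bin}(r,1/2)$ part and independent $\mathrm{Bin}(r',1/2)$ parts. The row therefore contributes the factor

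$$
\psi(i)=\sum_{x=0}^{r}\sum_{x'=0}^{r'}\frac{\binom rx\binom{r'}{x'}^2\,2^{-r'}}{\binom{r+r'}{x+x'}} .
$$

The beta integral $\binom pj^{-1}=(p+1)\int_0^1\tau^j(1-\tau)^{p-j}\,d\tau$ and the binomial theorem give

$$
\sum_{x=0}^r\frac{\binom rx}{\binom{r+r'}{x+x'}}=\frac{r+r'+1}{(r'+1)\binom{r'}{x'}},
\qquad\text{so}\qquad
\psi(i)=\frac{wk^2+1}{(w-i)k^2+1}.
$$

The function $\log\psi$ is convex, with $\psi(0)=1$ and $\psi(w)\le k^3$. Hence $\psi(i)\le k^{3i/w}$. Each layer has $2Cw$ independent rows, so

$$
\mathbb E\Lambda^2=\mathbb E_{e,e'}\prod_l\psi(i_l)^{2Cw}\le\mathbb E_{e,e'}\,k^{6C\sum_li_l}.
$$

Given $e$ and the earlier choices of $e'$, the two agree at the next slot with probability at most $k^{-6C-2}$. It follows that

$$
\mathbb E\Lambda^2\le(1+k^{-2})^{Lw}=1+o(1).
$$

By Cauchy–Schwarz, $\Pr(\Lambda>0)\ge1/\mathbb E\Lambda^2=1-o(1)$. When $\Lambda>0$, some admissible selection encodes $a^\star$. ∎
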